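\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\op}[3]{\langle #1\to #2,\,#3\rangle}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\Top}{\mathit{top}}
\newcommand{\Bot}{\mathit{bot}}

\title{Constant-Periodic Sorting Networks\\ of Nearly Logarithmic Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A periodic comparator network applies one fixed sequence of stages again and
again. Networks of constant period can merge $N$ keys in time $O(\log N)$. For
sorting, the best published bound has been the $O(\log^2N)$ of Kuty{\l}owski,
Lory\'s, Oesterdiekhoff and Wanka. We construct, for every $N$, a network whose
period is an absolute constant and which sorts every input in time
$\log N\,(\log\log N)^{O(1)}$. This is optimal up to the factor
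$(\log\log N)^{O(1)}$, even among non-periodic networks. The network has exactly
$N$ registers and only standard comparators. It contains AKS networks, and its
constants are large.
\end{abstract}

\section{Introduction}

A comparator $[i:j]$ puts the smaller of the keys in registers $i$ and $j$ into
$i$ and the larger into $j$. It is \emph{standard} if $i<j$. A stage is a set of
disjoint comparators, and the running time of a network is its number of stages.
Sorting $N$ keys needs $\Omega(\log N)$ stages \cite{k}, and the AKS networks
\cite{aks} attain this bound. A network is \emph{$p$-periodic} if it repeats one
sequence of $p$ stages. For constant $p$ each register has a bounded number of
neighbours, and the network has no way to tell an early phase of the computation
from a late one. The basic question is how much time this restriction costs.

Dowd, Perl, Rudolph and Saks \cite{dprs} and Canfield and Williamson \cite{cw}
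sort in time $\log^2N$ with period $\log N$. Kik, Kuty{\l}owski and Stachowiak
\cite{kks} obtain time $O(k^2N^{1/k})$ with period $O(k)$. The periodification
scheme of Kuty{\l}owski, Lory\'s, Oesterdiekhoff and Wanka \cite{klow} makes the
period of any sorting network constant at the price of a factor $O(\log N)$.
Applied to AKS it gives time $O(\log^2N)$, the best published bound we know of.
For merging no such factor is needed. Kuty{\l}owski, Lory\'s and Oesterdiekhoff
\cite{klo} merge with period 3 in time $12\log N$, and Piotr\'ow \cite{p3,pp}
does so in time $6\log N$.

We show that for sorting the logarithmic factor can be replaced by a power of
$\log\log N$: a constant period suffices for worst-case time
$O(\log N(\log\log N)^{40})$. We have not optimized the exponent or the period,
and we do not reach $O(\log N)$.

Several ingredients come from earlier work. As in \cite{klow}, the registers form
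a matrix, and odd-even transposition stages carry its columns through the layers
of a sorting network. From \cite{p3} we take the description of sorted columns by
numbers, the analysis of the Canfield--Williamson merger on these numbers, and
the method of bounding a computation between two \emph{balanced} ones. In merging,
the input is already almost balanced. Our task is to make an arbitrary input
balanced to very high precision in almost logarithmic time. For this we use the
height of the unsorted region as a clock. A comparator longer than that region
does nothing, so a fixed network changes its behaviour as the region shrinks.

\section{Periodic sorting networks}\label{constr}

Logarithms are binary. We assume that $N$ is large, since odd-even transposition
sort handles bounded $N$. We use the following result as a black box.

\begin{proposition}[\cite{aks}]
For every $n$ there is a network of $O(\log n)$ stages of standard comparators
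that sorts $n$ keys.
\end{proposition}

Put
\[L=\lceil\log N\rceil,\quad \lambda=\lceil\log L\rceil,\quad q=2\lambda^4,\quad
P=q(q-1),\quad B=2^{\lambda^3}.\]
Let $\ell=\Theta(q^2\lambda L)$ be a power of two, with a sufficiently large
implied constant. Let $w=2^J$ satisfy $\lambda^3\ell\le w<2\lambda^3\ell$. Thus
$w=\Theta(\lambda^{12}L)$, $J\sim\lambda$ and $L^{O(J)}=B^{o(1)}$.

One run through the period is a \emph{step}, and $w$ steps are a
\emph{revolution}. A step consists of program stages, guard stages and two move
stages, in this order. We describe them in reverse order.

\paragraph{Registers.}
Add infinitely many registers holding $-\infty$ before the input, and infinitely
many holding $+\infty$ after it. A standard comparator that touches an added
register never exchanges keys, so all such comparators are deleted in the end.
Cut the registers into rows of length $4q^2w$. Rows have integer \emph{heights},
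which decrease as register numbers grow, and the input starts at height 0. A
\emph{slot} is a place within a row, and its content over all rows is a
\emph{column}. For slots $A,A'$ the operation $\op{A}{A'}{h}$ compares, for every
$y$, slot $A$ at height $y$ with slot $A'$ at height $y-h$, and sends the maximum
to $A'$. It is standard whenever its \emph{offset} $h$ is positive.

\paragraph{Move stages.}
A row is cut into $2q^2$ \emph{lanes}, each with slots $0,\dots,2w-1$. In every
lane the first move stage consists of all $\op{2i}{2i+1}{0}$. The second consists
of all $\op{2i+1}{2i+2}{0}$, $i<w-1$, and of $\op{2w-1}{0}{1}$, the \emph{seam}.

The columns that begin a step in even slots are \emph{hot}, and the others are
\emph{cold}. In move stages a hot column is regarded as following the maxima and
a cold one as following the minima. Give slot $2i$ the \emph{position} $\sigma+i$
and slot $2i+1$ the position $r-\sigma-i$, modulo $w$, where $r,\sigma$ are chosen
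below. Then every column advances by one position per step.

The lanes are divided into two \emph{tracks} of $q^2$ lanes. The $2q^2$ columns at
one position of one track travel together and form a \emph{bundle}. So there are
$2w$ bundles. The hot and cold columns of a bundle in lane $a$ are written $a^+$
and $a^-$. A track has two \emph{groups} of lanes: the \emph{control}
$c_1,\dots,c_q$, and the \emph{pool} of the other $P$ lanes. The pool consists of
lanes $f,d_1,\dots,d_{q-1}$ and of $P-q$ \emph{ordinary} lanes.

There are $J+1$ \emph{stations}, each occupying $\ell$ consecutive positions of
both tracks. Station $j\le J$ starts at position $100\ell j$ of track 0 and at
position $100\ell j+2^{j-1}$ of track 1. Station $J+1$ starts at position 0 of
both. The passage of two bundles that enter a station together is a \emph{visit}.
Positions outside stations are \emph{idle}, and those at distance at least
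$20\ell$ from all stations of their track are \emph{remote}. We use these words
also for the slots, columns and bundles at such positions.

The non-remote positions of a track form $J+1$ intervals of length $O(\ell)$, and
$J^2\ell=o(w)$. So for each track we can choose $r$ such that no two non-remote
positions sum to $r$ or $r-1$. We then choose $\sigma$ such that $\sigma$ and
$r-\sigma+1$ are remote.

\paragraph{Guard stages.}
To \emph{join} a cold slot $C$ and a hot slot $H$ means to apply $\op{C}{H}{1}$.
The guard stages do the following, in this order.
\begin{itemize}
\item[(G1)] Join every slot with a remote pool slot of the other kind. Most slots
are remote pool slots, so this can be done with degree at most 3.
\item[(G2)] Take every ordered pair of the four groups (equal groups included),
every $0\le i<w/\ell$ and every position $p$. Join the cold slot at position $p$
in lane number $i$ of the first group with the hot slot at position
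$p+i\ell+(p\bmod\ell)$ in lane number $i$ of the second, if both are idle.
\item[(G3)] Compare the last register of each lane, in each row, with the
register that follows it.
\end{itemize}
All degrees are bounded, so $O(1)$ stages suffice.

\paragraph{Program stages.}
A program is laid out along consecutive positions, so a bundle executes one line
of it per step. With each operation $\op{A}{A'}{h}$ we always perform its
\emph{mirror} $\op{\bar A'}{\bar A}{h}$, where the bar exchanges $a^+$ and $a^-$.
Every line that is not a layer of an AKS network ends with
$\mathit{Cyc}=\op{a^-}{a^+}{1}$ on all lanes $a$ of the bundle. To \emph{sort} a
set of columns means to apply an AKS network to their registers of heights
$-10N,\dots,10N$, in register order. There are two subroutines, each of $O(L)$
lines.
\begin{itemize}
\item \textsc{Level} sorts four sets of columns: the hot pool, the cold pool, the
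hot control and the cold control.
\item \textsc{Merge}$(a)$ is a line $\mathit{Cyc}$, followed by the lines
$\op{a^+}{a^-}{2^i-1}$ for $i=L+10,\dots,1$.
\end{itemize}
Each idle interval is cut at the hot and the cold seam, and the pieces are filled
with as many copies of \textsc{Level} as fit.

Put $T_k=B^{(2J+9)(k+1)}$. For $k\ge1$ let $2^{\nu(k)}$ be the largest power of
two dividing $k$, let $k^-=k-2^{\nu(k)}$, and put
\[h_k=BT_{k-1},\quad h'_k=B^2T_{k-1},\quad \rho_k=T_{k^-},\quad
s_{k,i}=T_k/B^{3+i}\quad(0\le i\le 2J+3).\]
Note that $s_{k,2J+3}=Bh'_k$. We use $k=1,\dots,K$, where $K$ is the largest index
with $h_K\le N$. The \emph{switches} of station $j$ are the number 1 and, for each
$k$, the four numbers $s_{k,0}$, $s_{k,2j-1}$, $s_{k,2j}$, $s_{k,2J+3}$.

Fix $q/2$ control lanes and $P/2$ ordinary lanes and call them \emph{exchanged}.
A station runs the following program on its two bundles $X,Y$, padded with empty
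steps to length $\ell$. The bundles interact only in part 5.
\begin{enumerate}
\item \textsc{Level}.
\item For each ordinary lane $a$ and each $i=0,\dots,\lambda$ do the following.
Run \textsc{Merge}$(f)$, apply $\op{f^-}{a^+}{1}$, and sort each of the four
columns $a^\pm,f^\pm$ separately. Then, for the $k$ with $\nu(k)=i$ in increasing
order, execute as one line the \emph{reset gadget}
\[\op{f^+}{c_q^-}{h_k};\ \ \op{a^+}{c_q^-}{h_k+\rho_k};\ \
\op{c_q^-}{a^+}{h'_k};\ \ \op{c_q^-}{f^+}{1}.\]
\item \textsc{Merge} $f$ and all control lanes. Apply $\op{d_i^+}{c_i^+}{1}$ for
all $i<q$.
\item \textsc{Level}.
\item For each exchanged lane $a$, run \textsc{Merge}$(f)$ and then, for the
switches $s$ of the station in increasing order, execute as one line the
\emph{exchange gadget}
\[\op{a_X^+}{f_Y^+}{s},\ \op{a_Y^+}{f_X^+}{s};\quad
\op{f_X^+}{a_X^+}{1},\ \op{f_Y^+}{a_Y^+}{1}.\]
\item \textsc{Merge}$(f)$, then \textsc{Level}.
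\end{enumerate}
A line needs at most five stages, and different positions use different
registers. So the resulting network $S_N$ has constant period.

\begin{theorem}\label{main}
There is an absolute constant $p$ such that, for every $N$, some $p$-periodic
network of standard comparators on $N$ registers sorts every input in time
$O(\log N(\log\log N)^{40})$.
\end{theorem}

Here is the intended behaviour on a 0-1 input. A sorted column is described by
the height up to which it is filled with ones. The hot and cold heights of a
bundle slowly approach their midpoint. Each switch smaller than their distance
makes part 5 swap half of $X$ with half of $Y$. A station therefore averages its
two bundles when the number of such switches is odd. As the distance falls
through $s_{k,0},s_{k,1},\dots$, the stations average one at a time, after which
all bundles have the same midpoint. The reset gadget then cuts the distance to
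about $T_{k^-}$. This clears one binary digit of $k$, so it is needed at most
$\lambda$ times.

\section{Proof of Theorem \ref{main}}

By the Zero-One Principle \cite{k} we consider only 0-1 inputs.

\subsection{Reduction to Analysis of Columns}

We identify a column $A$ with the set of heights of its ones. Let $\hi(A)$ be its
largest element and $\lo(A)$ the largest $y$ with $(-\infty,y]\subseteq A$. Its
\emph{count} is $|A\cap(0,\infty)|-|(-\infty,0]\setminus A|$. The count lies
between $\lo(A)$ and $\hi(A)$, and for a sorted column the three numbers agree.

Let $\Top$ be the maximum of $\hi$ and $\Bot$ the minimum of $\lo$ over all
columns, and let $U=\Top-\Bot$. Standard comparators never raise $\Top$ or lower
$\Bot$. We write $U(t)$ for the value after $t$ steps.

The \emph{gap} of a lane of a bundle is its hot count minus its cold count. It is
at least $-1$ after $\mathit{Cyc}$. The \emph{pool gap} of a bundle is the mean
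gap of its pool lanes.

Each guard or move operation is a \emph{meeting} of a hot column $H$ and a cold
column $C$. A \emph{collision} is the transfer of a one from $C$ to $H$. Apart from
collisions, these stages change a column only at the seam, where a hot column is
shifted down by one and a cold column up by one.

\begin{fact}\label{meet}
\begin{enumerate}
\item[(i)] In a meeting, $H$ gains ones only at heights at most $\hi(C)$, and $C$
loses ones only at heights above $\lo(H)$. Afterwards $C\subseteq H+1$.
\item[(ii)] A column in a station meets only remote columns.
\item[(iii)] If bundles $X,Y$ are both idle during the same $\ell$ consecutive
steps, then in these steps some cold column of each group of $X$ meets some hot
column of each group of $Y$.
\item[(iv)] If hot columns of mean count $\alpha$ are sorted together, they end
with $\lo\ge\alpha-1$, whatever collisions occur. Cold ones end with
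$\hi\le\alpha+1$. Any $\ell$ consecutive idle steps contain a complete
\textsc{Level}.
\end{enumerate}
\end{fact}
\begin{proof}
Part (i) is immediate. In move stages position $p$ meets positions $r-p$ and
$r-p-1$, so (ii) follows from the choice of $r$, $\sigma$ and the guards. In (iii)
the difference of the two positions is constant, and $i\ell+(p\bmod\ell)$ runs
through all residues modulo $w$. Part (iv) holds because comparators are monotone,
hot columns only gain ones, and cold columns only lose them. \qed
\end{proof}

In particular, the pool gap of an idle bundle can decrease only at its two seams,
and after the first revolution it is at least $-3$. The properties above are
symmetric under negating heights, complementing bits and exchanging hot with cold.
Hence each one-sided statement below has a mirror version.

On sorted columns of heights $u,v$, an operation of offset $h$ acts by
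\begin{equation}\label{rule}
(u,v)\mapsto(\min(u,v+h),\ \max(v,u-h))
\end{equation}
(cf.\ \cite{p3}). By monotonicity the same rule propagates lower bounds on $\lo$,
and upper bounds on $\hi$, for arbitrary columns.

The \emph{ideal station} runs the station program on real numbers. It uses
(\ref{rule}) and replaces sorting by averaging. It is monotone, preserves the sum,
and commutes with adding a constant. A lane with entries $z\pm x$ has
\emph{centre} $z$ and \emph{radius} $x$. The centre of a bundle is the mean centre
of its lanes. A visit without collisions is \emph{free}.

\begin{fact}\label{free}
\begin{enumerate}
\item[(i)] On sorted columns, a free visit differs from the ideal station by at
most 3 in each output.
\item[(ii)] A visit with $n$ collisions differs at all times in at most $n$ bits
from the free visit with the same input.
\item[(iii)] The ideal \textsc{Merge} preserves the centre of a lane and brings any
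radius in $[-10N,10N]$ into $[-\frac12,\frac12]$.
\end{enumerate}
\end{fact}
\begin{proof}
For (i), only the three calls of \textsc{Level} round. For (ii), comparators do not
increase Hamming distance. Part (iii) is the computation from \cite{p3}:
$\mathit{Cyc}$ maps $x$ to $\max(x,-x-1)\ge-\frac12$, and
$x\mapsto\min(x,2^i-1-x)$ maps $[-\frac12,\frac{2^{i+1}-1}2]$ into
$[-\frac12,\frac{2^i-1}2]$. \qed
\end{proof}

A gadget is \emph{silent} if its $h_k$ or $s$ is at least $U$. In an ideal station
we replace $U$ here by the difference between the largest and the smallest input.
Only the final operations of offset 1 can act in a silent gadget. A visit is
\emph{$s$-separated} if every gadget is silent or has all offsets at most $s$. It
is then \emph{on} if the number of switches of the station that are at most $s$ is
odd, and \emph{off} otherwise.

From (\ref{rule}) we get the following bounds, both for ideal heights and for the
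values $\lo$ of arbitrary columns:
\begin{equation}\label{paths}
\begin{array}{ll}
\text{reset gadget:}& \text{new }a^+\ge a^+-2h'_k,\\
\text{exchange gadget:}\quad& \text{new }a^+_X\ge a^+_Y-s-1,\\
\text{silent gadget:}& \text{new }a^+\ge a^+.
\end{array}
\end{equation}

\begin{lemma}\label{avg}
Give each bundle a real value, and at the end of each visit replace both values by
their mean. For each $\varepsilon>0$ there is a constant $n$ such that $n$
revolutions shrink the range of the values by a factor of at least
$1/\varepsilon$.
\end{lemma}
\begin{proof}
A value is the expected initial value at the end of a backward walk that chooses a
random track at each station. Between consecutive stations the lengths of the two
tracks differ by $1,1,2,4,\dots,w/2$. So the time between consecutive exits from
station $J+1$ is $w/2$, plus a uniform element of $\{0,\dots,w-1\}$, plus a random
bit. A sum of five such independent times takes each value in $[3w,7w]$ with
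probability $\Omega(1/w)$. Every walk reaches that exit within $2w$ steps. Hence
any two walks can be coupled to coincide within $10w$ steps with probability
$\Omega(1)$. Iterating gives the claim. \qed
\end{proof}

\subsection{Analysis of Balanced Columns}

The \emph{balanced vector} $(z;x,c)$, where $x,c\ge-\frac12$, gives all lanes
centre $z$, the pool lanes radius $x$ and the control lanes radius $c$. Put
\[\theta=(1-q/P)(1-1/P)=1-\Theta(1/q).\]
Let $\psi(v)=s/2$ if $v\in[s/2,L^2s]$ for a switch $s$ of some station, and
$\psi(v)=v$ otherwise. This function is non-decreasing.

\begin{lemma}\label{bal}
On inputs $(z;x,c)$ and $(z;y,c')$, the ideal station keeps all centres equal to
$z$, and all radii are at least $-\frac12$ after each line. Moreover:
\begin{enumerate}
\item[(i)] With $M=\max(x,y,2)$, all output radii are at most $M$, and the pool
radii are at most $\theta M+2$.
\item[(ii)] If the visit is $s$-separated and on, all output radii are at most
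$(x+y)/2+O(s)$.
\item[(iii)] If $x,y\ge v\ge B$ and each reset gadget is silent or has offsets at
most $v/L^5$, all output radii are at least $\theta(1-1/L)\psi(v)$.
\item[(iv)] Let all input radii be below $s_{k,2J+3}/4$. Call a bundle \emph{armed}
if its control radius is at least $h'_k/5$ or its pool radius is at most
$2\rho_k$. If both inputs are armed, so are both outputs. If in addition
$x,y\le h'_k$, both output pool radii are at most $2\rho_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement follows from the mirrors and $\mathit{Cyc}$. Take $z=0$.
Consider a reset gadget with parameters $h,h',\rho$ and inputs $F=f^+$, $A=a^+$
and $C=c_q^-\le\frac12$. Its four operations give
\[\begin{array}{ll}
F_1=\min(F,C+h),& C_1=\max(C,F-h),\\
A_2=\min(A,C_1+h+\rho),\qquad& C_2=\max(C_1,A-h-\rho),\\
A_3=\max(A_2,C_2-h'),& C_3=\min(C_2,A_2+h'),\\
F_4=\max(F_1,C_3-1),& C_4=\min(C_3,F_1+1).
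\end{array}\]
Suppose $F\le\rho$, as holds after \textsc{Merge}$(f)$. Then $C_1\le\frac12$ and
$-h-\frac12\le C_3\le2h'$, so $f$ ends with radius at most $2h'$. The next index
with the same $\nu$ has $\rho\ge T_{k+1}$. Thus $F\le\rho$ holds at every gadget,
and we obtain:
\begin{itemize}
\item $A_3\le A$;
\item the radius of $c_q$ falls by at most $h+1$;
\item if $C\le-h-1$ and $A\le h'$, then $C_1=F-h$ and $A_3\le2\rho$.
\end{itemize}
Part 3 leaves $f$, $c_q$ and all $d_i$ with radii in $[-\frac12,\frac32]$. The
other control lanes of the first bundle get radii in $[x-1,\max(x,\frac12)]$, and
likewise for the second bundle.

An exchange gadget preserves the sum of its four radii and does not raise their
maximum. Besides (\ref{paths}), it satisfies
\begin{equation}\label{safe}
\text{new }a_X^+\ge\min(a_X^+,s-\tfrac12).
\end{equation}

Now (i) follows, because $q$ pool lanes have radius at most $\frac32$ before part
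4, and one has before the last \textsc{Level}. In (ii), an odd number of uses of
(\ref{paths}) shows that each exchanged lane ends with at least its partner's
radius minus $O(s)$. As the sum is preserved, it ends with at most that radius
plus $O(s)$.

For (iii), replace $v$ by $\psi(v)$. Then each switch is at most $v/L^2$ or at
least $2v$. By (\ref{paths}) and (\ref{safe}), the gadgets reduce the common lower
bound by $O(\lambda v/L^2)$ in total. Averaging costs the factor $\theta$ and
$O(1)$.

In (iv), the reset gadgets of index above $k$ are silent. So part 2 lowers the
radius of $c_q$ by only $O(P\lambda h_k)=o(h'_k)$. Hence an armed bundle with
$x\le h'_k$ has pool radius at most $2\rho_k$ after part 4. A bundle with
$x>h'_k$ has control radius at least $h'_k/2$ at that point. An odd number of
switches are below $T_{k-1}$, and the others are silent. So if either control
radius is at least $h'_k/2$ after part 4, both are at least $h'_k/5$ at the end.
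If $x,y\le h'_k$, both pool radii stay at most $2\rho_k$. \qed
\end{proof}

\begin{lemma}\label{lin}
Suppose that after part 1 of an ideal visit all radii are at least $u\ge B$, all
lane centres are within $u/20$ of some $z$, and the pool radii are $x,y$. Let the
visit be $(u/L^2)$-separated.
\begin{enumerate}
\item[(i)] If it is off, each lane ends with the centre that its bundle had on
entry, and each pool radius is multiplied by $\theta(1\pm1/L)$.
\item[(ii)] If it is on, each lane ends with the mean of the two bundle centres.
Every output radius is $(1-O(1/q))(x+y)/2$, and the two pool radii sum to
$\theta(1\pm1/L)(x+y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The offsets of the non-silent gadgets add up to $o(u/L)$. So throughout a sequence
of gadgets both entries of $f$ are within $u/10$ of $z$. The other hot entries
involved are above $z+u/2$, and the other cold ones are below $z-u/2$. Therefore
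every operation of a non-silent gadget takes the branch
$(\xi,\xi')\mapsto(\xi'+h,\xi-h)$ of (\ref{rule}). Silent gadgets and
$\op{f^-}{a^+}{1}$ do nothing.

Mirrored operations add opposite constants. So a reset gadget preserves all lane
centres, and a non-silent exchange gadget swaps the centres of $a_X,a_Y$ and those
of $f_X,f_Y$. Similarly, part 3 swaps the centres of $d_i$ and $c_i$.

After part 3 the old control centre is held by $q-1$ of the $P$ pool lanes and by
one of the $q$ control lanes. Both fractions equal $1/q$. Thus part 4 gives every
lane the centre of its bundle. Part 5 swaps the exchanged lanes exactly when the
visit is on. Their number $q^2/2$ is even, so each $f$ regains its centre. The
radii follow the same swaps, up to the offsets, except that \textsc{Merge} reduces
a radius to $O(1)$. Averaging gives the stated values. \qed
\end{proof}

We now compare the network with the ideal station. A bundle is \emph{below} a
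vector if $\hi$ of each column is at most the corresponding entry. It is
\emph{within $\eta$} of the vector if $\lo$ and $\hi$ of each column are within
$\eta$ of the entry.

\begin{lemma}\label{one}
Suppose the bundles of a visit enter below balanced vectors of centre $z$, and all
cold columns they meet have $\hi\le z-1$. Then their cold columns have
$\hi\le z+4$ throughout the visit, and they leave below the ideal output plus 3.
\end{lemma}
\begin{proof}
Ideal hot entries are at least $z-\frac12$ after each line, so collisions cannot
violate the upper bounds. While hot columns are being sorted, compare them with
the collision-free sorting of their upper bounds. There all heights up to $z-1$
remain full, so collisions are again harmless. Each \textsc{Level} adds at most 1.
\qed
\end{proof}

Suppose balanced vectors of a common centre are assigned to the bundles that are
idle during $[t-\ell,t]$, one for each stay in an idle interval. Applying the ideal
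station at all later exits defines the \emph{reference computation}. Whenever we
speak of the radii or gaps of all bundles at some time, a bundle in a station is
counted with its values on entry.

\begin{lemma}\label{all}
If during $[t-\ell,t]$ all idle bundles are below their reference vectors, of
centre $z$, then at any time $t'\ge t$ all idle bundles are below their reference
vectors plus $E$, and all cold columns have $\hi\le z+E$. Here
$E=O(1+(t'-t)/\ell)$.
\end{lemma}
\begin{proof}
Assume the bound $E$ for idle bundles in one interval of length $\ell$, and let
$I$ be the next interval. Columns that are remote during $I$ were idle before it,
so the cold ones have $\hi\le z+E+O(1)$. Lemma~\ref{one} then applies, with centre
$z+E+O(1)$, to the visits that end in $I$. This bounds all idle cold columns
during $I$. A bundle that enters a station during $I$ has met only idle columns
since $I$ began, so Lemma~\ref{one} applies to its visit too. This bounds all cold
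columns during $I$, and then Fact~\ref{meet}(i) bounds the idle hot ones. \qed
\end{proof}

We shall use Lemma~\ref{all} together with its mirror. If the bundles start within
$\eta$ of the reference, they stay within $\eta+E$ of it when idle. Every meeting
involves an idle column. So \emph{no collision occurs while all reference radii
exceed $2(\eta+E)+2$}. After one revolution without collisions, all visits are free
and start from sorted columns.

\begin{lemma}\label{fast}
Let $1\le k\le K$ and $U<h_{k+1}$. Suppose that for $\ell$ consecutive steps all
idle bundles are within $x/100$ of $(z;x,x)$, where $T_k/B\le x<h_{k+1}/2$. Then
$U<h_{k^-+1}$ after $O(q\lambda^4)$ further revolutions.
\end{lemma}
\begin{proof}
Write $s_i=s_{k,i}$.

\emph{Approximate balancing.} We proceed in rounds of a large constant number of
revolutions, as long as $x>2L^3s_0$. At the start of a round the idle bundles are
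within $\eta\le x/100$ of balanced vectors with a common centre and radii in
$[0.9x,1.1x]$. By Lemmas~\ref{bal} and~\ref{all} the round has no collisions. All
its visits are $s_0$-separated and on, since $4k+1$ switches are at most $s_0$.

Apply Lemmas~\ref{lin}(ii) and~\ref{avg} to the centres and to the pool radii. They
restore the hypothesis, with the actual radii as the new reference, the mean pool
radius as the new $x$, and $\eta/2+O(\lambda^3)$ as the new $\eta$. Each round
after the first multiplies $x$ by a factor between $1-O(J/q)$ and $1-\Omega(1/q)$.
Initially $x\ge B^2s_0$, so there are $\Omega(\lambda^6)$ rounds, and at most
$O(q\lambda^3)$. Since $\log(h_{k+1}/T_{k-1})=O(\lambda^4)$, we end with
$\eta\le T_{k-1}$ and $x=\Theta(L^3s_0)$.

\emph{The radii stay close to each other.} Start a reference computation here. Let
$\mu$ and $M$ be its smallest and largest current radii. We divide time into
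phases:
\begin{itemize}
\item phase 0 ends when $M<s_0/4$;
\item phase $j$, for $1\le j\le J+1$, ends when $\mu<L^3s_{2j+1}$;
\item phase $J+2$ ends when $M<s_{2J+3}/4$.
\end{itemize}
By Lemma~\ref{bal}(i) they last $O(q\lambda^4)$ revolutions in all. We show by
induction on time that $M/\mu\le L^{O(j+1)}=B^{o(1)}$ in phase $j$.

Trace a radius backwards. At each visit choose the input with the larger pool
radius for an upper bound, and the smaller for a lower bound. At a visit covered by
Lemma~\ref{lin}(i) stay with the same bundle. By Lemma~\ref{bal}(i),(iii), a chain
of $n\le\lambda^{O(1)}$ visits changes the bound by a factor $\Theta(\theta^n)$.
The only exception is that $\psi$ costs the lower bound a factor of at most $2L^2$,
once for each of the at most three numbers $s_i$ it reaches in a phase.

In phase $j\in[1,J+1]$ the induction hypothesis gives $M\le s_{2j-2}/4$. Hence all
stations other than $j$ are $s_{2j+1}$-separated and off, and chains change track
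only at station $j$. A chain of duration $\tau$ then has $(J+1)\tau/w+O(J)$ visits.
So the phase multiplies $M/\mu$ by $L^{O(1)}$.

In phases 0 and $J+2$, a chain makes $J+1$ visits in between $w/2$ and $3w/2$
steps. So the lower bound on $\log\mu$ falls at most a constant times as far as the
upper bound on $\log M$, up to $O(\lambda)$. The latter has to fall by only
$O(\lambda)$ in phase 0 and by $O(J\lambda)$ in phase $J+2$. This completes the
induction.

\emph{Precise balancing.} In phases $0,\dots,J+1$ all reference radii exceed
$B^3T_{k-1}$, so the network has no collisions. Consider phase $j\ge1$. Up to
$O(1)$ per visit, the other stations preserve the centre of each bundle, by
Lemma~\ref{lin}(i). Station $j$ pairs the same bundles in every revolution, and it
preserves the sum of their centres.

For at least two revolutions all radii are within a factor $B^{1/4}$ of
$s_{2j-1}/\sqrt B$. Station $j$ is then $s_{2j}$-separated and on, and it gives all
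lanes of a pair the same centre. They keep it for the rest of the phase. Indeed,
by Lemma~\ref{bal} and monotonicity, the ideal station maps inputs within
$\delta$ of balanced vectors of one centre to outputs with the same property.

Name the bundles $X_b$ and $Y_b$ by their initial positions on tracks 0 and 1.
Station $j$ pairs $X_b$ with $Y_{b+2^{j-1}}$, indices modulo $w$. Let $F_j(b)$ be
their common centre after phase $j$. Up to an error $\lambda^{O(1)}$,
\[F_{j+1}(b)=\tfrac12\bigl(F_j(b)+F_j(b+2^{j-1})\bigr),\qquad j=1,\dots,J.\]
Since $w=2^J$, the value $F_{J+1}(b)$ is the mean of all values of $F_1$. So after
phase $J+1$ all idle bundles are within $\lambda^{O(1)}$ of balanced vectors with
one common centre.

\emph{Reset.} Restart the reference from these vectors. The bound on $M/\mu$ still
holds. When phase $J+2$ ends, all radii lie between $h'_k$ and $s_{2J+3}/4$, so all
bundles are armed. They remain armed by Lemma~\ref{bal}(iv). After $O(q\lambda^3)$
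revolutions all pool radii are at most $h'_k$. After $O(1)$ more, all radii are at
most $2\rho_k$, by parts (iv) and (i) of that lemma. Lemma~\ref{all} and its mirror
give $U\le4\rho_k+\lambda^{O(1)}<h_{k^-+1}$. \qed
\end{proof}

\subsection{Analysis of General Columns}

It remains to bring an arbitrary input into the situation of Lemma~\ref{fast}.
First we show that every state makes some progress.

\begin{lemma}\label{slow}
If $U(t)\ge q^5$, then $O(q)$ revolutions later $U\le(1-\frac1{40P})U(t)$.
\end{lemma}
\begin{proof}
Fix $\Top,\Bot,U$ at time $t$ and put $\delta=U/(4P)$. Call a bundle \emph{high} if
the cold columns of one of its groups have mean count above $\Top-\delta$. Call it
\emph{low} if the hot columns of one of its groups have mean count below
$\Bot+\delta$. In the first case each of these columns has had count above
$\Top-U/4-P$ at all earlier times, from $t$ on, of its current idle stay. The
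second case is symmetric. By Fact~\ref{meet}(i),(iii), these earlier parts of the
idle stays of a high and a low bundle cannot have $\ell$ steps in common.

Suppose that at some $t'\in[t+10\ell,t+30\ell]$ a bundle that has been idle for
$10\ell$ steps is low. By Fact~\ref{meet}(iv), during $[t'-8\ell,t']$ every bundle
that has been idle for $2\ell$ steps has cold columns with
$\hi\le\Top-\delta+O(1)$. If there is no such $t'$, the mirror statement holds
during $[t+11\ell,t+30\ell]$ for bundles that have been idle for $11\ell$ steps.

By symmetry we may thus assume the following, for some $a\le11\ell$. During an
interval of length $a+3\ell$, all bundles that have been idle for $a$ steps have
cold columns with $\hi\le\Top-\delta+O(1)$. Lemma~\ref{one} applies to the visits
inside this interval, with centre $\Top-\delta/2+O(1)$ and radii $\delta/2$. So in
its last $\ell$ steps all idle cold columns have $\hi\le\Top-\delta/3$.

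Now apply Lemma~\ref{all} with $(\Top-\delta/6;\delta/6,\delta/6)$. After $O(q)$
revolutions all reference radii are below $\delta/100$, by Lemma~\ref{bal}(i), and
$E=O(q\lambda^3)=o(\delta)$. Hence $\Top$ has fallen by at least $\delta/10$. \qed
\end{proof}

Let $G(t)$ be the largest pool gap at time $t$. The next two lemmas show that a
large $U$ forces a large gap, and that this gap cannot disappear prematurely.

\begin{lemma}\label{flush}
Let $t\ge w$ and $\gamma\ge1$. If $G\le\gamma$ during $[t,t+10w]$, then
$U(t+10w)\le L^{O(1)}\gamma$.
\end{lemma}
\begin{proof}
Here \emph{few} means at most $L^{O(1)}\gamma$, and a column is \emph{near} $z$ if
it differs from $(-\infty,z]$ in few bits. A collision of a pool column raises the
pool gap by $1/P$, so idle pools have few collisions.

By Fact~\ref{meet}(iv), the pool columns of a bundle that has been idle for $\ell$
steps are near one level. By Fact~\ref{meet}(iii), two bundles that have been idle
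for the same $2\ell$ steps have levels that differ by $L^{O(1)}\gamma$. The sets of
such bundles at times $\ell$ apart intersect. So from time $t+w$ on, the pool
columns of all such bundles are near a single $z$.

Stages (G1) cause few collisions, because they involve remote pools. After them,
every cold column has few ones above $z$ and every hot column has few zeros below
$z$. So all other meetings of the step cause few collisions too. By
Fact~\ref{free}(ii), each visit differs in few bits from the free visit with the
same input.

In that free visit, a lane that has just been merged has radius at most $\frac12$.
Its hot column is not far below $z$ and its cold column is not far above $z$, so
both are near $z$. The lanes $d_i$ are near $z$ from the start. After part 3 the
control is therefore near $z$. In part 5 it interacts only with the other control
and with freshly merged lanes $f$, so it leaves near $z$. From time $t+3w$ on, all
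remote and all entering columns are thus near $z$.

By Fact~\ref{meet}(iv) there is $\gamma_1\le L^{O(1)}\gamma$ such that, from time
$t+4w$ on, remote and entering cold columns have $\hi\le z+\gamma_1$, and entering
hot columns have at most $\gamma_1$ ones above $z$. In a visit, hot columns then
gain ones only up to height $z+\gamma_1$. So from the end of part 1 on, the visit
has no ones above $z+2\gamma_1+1$. From time $t+6w$ on, no cold column has ones
above $z+2\gamma_1+2$. From time $t+8w$ on, no hot column has either. The mirror
argument bounds $\Bot$. \qed
\end{proof}

Call $j\ge0$ a \emph{barrier} at time $t$ if every $k>j$ with $h_k\le U(t)$ has
$k^-\ge j$. A barrier remains one at all later times.

\begin{lemma}\label{barrier}
Let $j$ be a barrier when a visit starts, and let $T_j/B\le\gamma\le T_j/2$. A
bundle that enters with pool gap at least $\gamma$ leaves with pool gap at least
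$\gamma/3$.
\end{lemma}
\begin{proof}
After part 1 each pool lane has gap at least $\gamma-2$. Consider one iteration
$(a,i)$ of part 2, just before the four columns are sorted. Let $z$ be the smaller
of the counts of $a^+,f^+$, and let $\bar z$ be the larger of the counts of
$a^-,f^-$. The preceding line ensures $z\ge\bar z-1$. Write the counts of $a^+$ and
$a^-$ as $z+\xi$ and $\bar z-\bar\xi$, so that $\xi,\bar\xi\ge0$. Sorting single
columns involves no rounding, so afterwards $\lo(a^+)\ge z+\xi$ and
$\lo(f^+)\ge z$.

Propagate these lower bounds through the formulas for $F_1,\dots,C_4$ in the proof
of Lemma~\ref{bal}, with $C=-\infty$. While $A\ge z\ge F$ and $F+\rho_k\ge z$, we
get $F_4\ge F-h_k-1$ and $A_3\ge\min(A,F+\rho_k)$. The sum of $h+1$ over the earlier
gadgets of the iteration is at most $\rho_k/2$. Together with (\ref{paths}), this
shows by induction that gadget $k$ replaces $\xi$ by at least
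\[\max\bigl(\min(\xi,\rho_k/2),\ \xi-2h'_k\bigr).\]
For $k>j$ the gadget is silent or has $\rho_k/2\ge\gamma$, so it does not lower
$\min(\xi,\gamma)$. The gadgets with $k\le j$ lower it by less than $\gamma/L$ in
total. The same holds for $\bar\xi$.

So each ordinary lane has gap $(1-o(1))\gamma$ or more after part 2. All other
lanes have gap at least $-1$, so each pool lane has gap at least $(1-o(1))\gamma$
after part 4. In part 5, there are $P/2-1$ pool lanes touched only by
$\mathit{Cyc}$ and by meetings. The claim follows. \qed
\end{proof}

We say that the computation is \emph{captured at $j$} at time $t$ if
$U(t)<h_{j+1}$ and $G\ge T_j/\sqrt B$ during $[t,t+20w]$.

\begin{corollary}\label{capture}
If $j$ is a barrier at time $t$ and $U(t+11w)\ge h_{j+1}$, then the computation is
captured at $j$ at the first time $t'$ with $U(t')<h_{j+1}$.
\end{corollary}
\begin{proof}
We have $U(t'-1)\ge BT_j$. By Lemma~\ref{flush}, $G>T_j$ at some moment of the ten
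preceding revolutions. By Lemma~\ref{barrier}, the next 31 revolutions leave
$G\ge T_j/3^{O(J)}\ge T_j/\sqrt B$. \qed
\end{proof}

\begin{lemma}\label{start}
If the computation is captured at $k\in[1,K]$, then the hypothesis of
Lemma~\ref{fast} holds within $O(\lambda^3)$ revolutions.
\end{lemma}
\begin{proof}
Put $s=s_{k,0}=T_k/B^3$. All later visits are $s$-separated and on. Let $\alpha_X$
and $\beta_X$ be the mean hot and cold pool counts of bundle $X$. Let $g$ be the
mean of $\alpha_X-\beta_X$ over all bundles.

Follow the ordinary lanes and the lanes $d_i$ through a visit, using
Fact~\ref{meet}(iv) and (\ref{paths}). At each \textsc{Level} after the first, the
remaining lanes form a fraction $O(1/q)$ of their group. They lie between $\Bot$
and $\Top$ and have gap at least $-1$. This gives two estimates.
\begin{itemize}
\item[(a)] Each hot output column has
$\lo\ge(\alpha_X+\alpha_Y)/2-O(U/q+\lambda s)$, and symmetrically for cold
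columns.
\item[(b)] Each output pool gap is at least $1-O(1/q)$ times the mean of the two
input pool gaps, minus $O(\lambda s)$.
\end{itemize}
One revolution after the capture, $g\ge T_k/B^{0.6}$. By (b), each revolution
multiplies $g$ by at least $1-O(J/q)$. So $g\ge2T_k/B$ for the next $O(\lambda^3)$
revolutions, and the terms $\lambda s$ are negligible.

Let $\varepsilon=10^{-4}$, and let $n\ge10$ be given by Lemma~\ref{avg} for
$\varepsilon/2$. Use rounds of $4n$ revolutions. The ratio $g(t)/U(t-\ell)$ stays
in $[B^{-2},1]$. So one of the first $O(\lambda^3)$ rounds multiplies it by at most
$1+\varepsilon$. Fix $\Top,\Bot,U$ at $\ell$ steps before this round. Let
$\alpha\ge\beta$ be the means of the $\alpha_X$ and of the $\beta_X$ at its start.

Since $g$ hardly decreases, the round lowers $U(t-\ell)$ by at most
$2\varepsilon U$, and $g$ stays below $\alpha-\beta+2\varepsilon U$ in it. By (a),
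the mean of the $\beta_X$ rises by $o(U)$. So the mean of the $\alpha_X$ stays
below $\alpha+3\varepsilon U$. After $n+2$ revolutions, (a) and Lemma~\ref{avg}
give, for all idle columns,
\begin{equation}\label{sep}
\lo(\text{hot})\ge\alpha-\varepsilon U,\qquad
\hi(\text{cold})\le\beta+\varepsilon U .
\end{equation}

Put $z=\max(\alpha,(\Top+\beta)/2)+\varepsilon U$. We claim that, more than $\ell$
steps before the round ends, no ones remain above $z+7\varepsilon U$. We may assume
$D=\Top-z>0$. By (\ref{sep}) all idle bundles are below $(z;D,D)$. By
Lemma~\ref{all}, all cold columns have $\hi\le z'$ for the rest of the round, where
$z'=z+O(\lambda^3)$.

Fix a time $t_1$ at this point. By (\ref{sep}), the hot pool of an idle bundle $X$
has on average at most $x_X=\alpha_X-\alpha+\varepsilon U$ ones per column above
$z'$. Collisions add none. So after $\ell$ more idle steps its columns have
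$\hi\le z'+x_X+1$.

Apply Lemma~\ref{all} at time $t_1+2\ell$, with centre $z'+1$ and control radii
$D$. Use pool radius $\min(x_X,D)$ for the bundles idle throughout
$[t_1,t_1+2\ell]$, and $D$ for the other $o(w)$ bundles. The mean pool radius is at
most $5\varepsilon U$. By Lemmas~\ref{bal}(ii) and~\ref{avg}, all reference radii
are at most $6\varepsilon U$ after $n+2$ revolutions. This proves the claim.

The round lowers the highest one by at most $2\varepsilon U$, so
$\Top\le z+9\varepsilon U$. As $\beta\le\alpha$, this gives
$\Top\le\alpha+20\varepsilon U$. Symmetrically, $\Bot\ge\beta-20\varepsilon U$. By
(\ref{sep}), all idle bundles are within $21\varepsilon U<U/200$ of
$((\Top+\Bot)/2;U/2,U/2)$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\kappa(t)$ be the largest $k\ge1$ with $h_k\le U(t)$, or 0 if there is none.
We have $\log(h_{k+1}/h_k)=O(\lambda^4)$. By Lemma~\ref{slow} there is
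$R=O(q^3\lambda^4w)$, $R\ge11w$, such that any $R$ steps decrease a positive
$\kappa$.

\emph{The first capture.} Put $k_i=\kappa(iR)$, and suppose $k_{i+1}\ge1$. Let
$j_i$ be the first term of $k_i,k_i^-,(k_i^-)^-,\dots$ that is smaller than
$k_{i+1}$. Write the preceding term as $j_i+2^{e_i}$. Every $k\in(j_i,k_i]$ arises
from $j_i$ by setting lower binary digits, so $j_i$ is a barrier at time $iR$. Also
$U((i+1)R)\ge h_{j_i+1}$. By Corollary~\ref{capture}, the computation is captured
as soon as $\kappa\le j_i$. If this has not happened by time $(i+3)R$, then
\[j_i<k_{i+3}<k_{i+2}<k_{i+1}\le j_i+2^{e_i},\]
and hence $e_{i+2}<e_i$. Since $e_0\le\lambda$, after $O(\lambda R)$ steps the
computation has been captured or $\kappa=0$.

\emph{Further captures.} Suppose it is captured at $k\ge1$ at time $t$. Then $k^-$
is a barrier, and $U(t+11w)\ge T_k/\sqrt B\ge h_{k^-+1}$. By Lemmas~\ref{start}
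and~\ref{fast}, $U$ falls below $h_{k^-+1}$ within $O(q\lambda^4)$ revolutions. By
Corollary~\ref{capture}, the computation is then captured at $k^-$. Each repetition
clears a binary digit, so after at most $\lambda$ repetitions $U<h_1$. Another
$O(R)$ steps give $U<q^5$, by Lemma~\ref{slow}.

\emph{The last rows.} The unsorted keys now lie in $n\le4q^7w$ consecutive
registers. By the move stages and (G3), every step contains every comparator
$[i:i+1]$. We finish with an argument that goes back to de~Bruijn \cite{db}. Let
$Z_i$ be the number of ones in the first $i$ registers. No standard comparator
increases any $Z_i$, and $[i:i+1]$ replaces $Z_i$ by the monotone expression
$\max(Z_{i-1},Z_{i+1}-1)$. So after $n$ steps each $Z_i$ is at most its value after
$n$ stages of odd-even transposition sort on these registers. That network sorts
them \cite{k}, so our output is sorted.

The total number of steps is $O(\lambda R+q^7w)=O(\lambda^{40}L)$, and a step has
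$O(1)$ stages. \qed

\section{Conclusions}

Restricting a sorting network to a suitable constant period costs at most a factor
$(\log\log N)^{O(1)}$ in its worst-case running time. Two questions remain open.
One is whether time $O(\log N)$ is possible with constant period. Our method clears
the binary digits of $k$ one at a time, so we do not expect tuning of its
parameters to achieve this. The other is whether the bound of Theorem~\ref{main}
can be attained with period 3.

\end{document}
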